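# How Accurate Must a Classifier Be? A Critical Annotation Rate for Aggregated Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Economists often count machine-classified events within groups and then study the log count, or whether any event occurred. Ground truth is available only for a fraction $\pi$ of individual records. For a mean, debiasing gives $\sqrt n$-consistency with any classifier. This paper shows that for these nonlinear aggregates, accuracy determines the rate of convergence. If the imputer's mean squared error is at most $q$ times the event rate, $\sqrt n$-consistency uniformly in group size is possible if and only if $\pi\ge q/(1+q)$. For binary classifiers with recall at least $1-q$ and a bounded expected number of false alarms per group, we obtain the minimax exponent in closed form. A single confidence interval, valid for every classifier, attains this exponent for all $q$ at once.

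## 1 Introduction

Many variables built from unstructured data are transformed counts. A researcher classifies newspaper articles, adds up the reports of strikes or riots in each county-year, and studies $\log(1+\text{count})$ or the extensive margin. She can check some of the articles by hand, but she cannot read a whole county-year.

The MARS framework of Carlson and Dell (2025) draws attention to each feature of this setting: rare events, nonlinear aggregation, and ground truth that exists only at the record level. It also asks how accurate a classifier needs to be. For a mean, their Proposition 3 gives the answer. Annotating a fraction $\pi$ of records inflates the efficient variance by the factor

$$1+(1/\pi-1)(1-R^2).\tag{1}$$

Accuracy affects only a constant. For transformed aggregates they use Taylor and normal approximations, which suit groups with many events and many labels.

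This paper asks what accuracy is required when those approximations are unavailable. There are three results.

First, there is a critical annotation rate. At or above it, a product of the usual MARS pseudo-outcomes gives an exactly unbiased estimate of each group's transformed count, with error variance bounded in group size. Below it, every estimator is polynomially slower than $\sqrt n$. For rare events, the transition occurs where the factor (1) equals two.

Second, for binary classifiers we find the exact exponent below the threshold. At $\pi=0.1$, the best mean squared error for the extensive margin without a classifier is about $n^{-0.11}$. With 70% recall it is about $n^{-0.70}$, and the exponent reaches one at a recall of $8/9$.

Third, these gains do not require trusting the classifier. One interval has finite-sample coverage under every joint law of labels and predictions, and its length adapts to the true recall.

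A reader may wonder whether this casts doubt on indices such as national policy uncertainty. It does not. The difficulty comes from groups with few events, as in disaggregated event panels. A reader may also hope to escape the threshold through active annotation. The lower bound covers every rule that uses the predictions and earlier labels to annotate at most a fraction $\pi$ of each group. What does help is annotating fewer groups more deeply.

Section 2 reviews earlier work, and Section 3 sets out the model. Section 4 states the results, Section 5 discusses annotation design, and Section 6 concludes. Proofs are in the Appendix.

## 2 Literature

**Debiased inference with predictions.** The pseudo-outcomes used here come from Robins et al. (1994). They underlie Angelopoulos et al. (2023), Egami et al. (2023), and MARS. Zrnic and Candès (2024) and Ma and Candès (2026) optimize annotation in problems where the parametric rate is available. Dell and Rambachan (2026) review the treatment of aggregated predictions. To my knowledge, this literature has no minimax rates for transformed group totals. Proposition 1 below is an elementary instance of efficiency theory for nonmonotone missing data (Robins et al., 1994; Berrett, 2024).

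**Inverting a subsample.** Unbiased estimators with alternating signs go back to Goodman (1949) and Good and Toulmin (1956). The closest result is due to Polyanskiy, Suresh and Wu (2017), who study lossy population recovery. In our terms they have no classifier, and they show that the minimax mean squared error for the extensive margin in large groups is $n^{-\min\{1,\pi/(1-\pi)\}}$ up to logarithms. See also Moitra and Saks (2013) and De, O'Donnell and Servedio (2020). I borrow from this work the idea of bounding generating functions on circles in the complex plane. The new ingredient is a classifier with unknown, group-dependent errors. The known exponent is the limit of ours as recall tends to zero.

**Inclusion–exclusion and adaptation.** Our interval uses refined Bonferroni inequalities. Multiplying a polynomial that vanishes at the first few integers by an orthogonal polynomial is a device of Kahn, Linial and Samorodnitsky (1996). Valid nonparametric intervals usually cannot adapt (Low, 1997), but shape constraints can permit it (Cai, Low and Xia, 2013). Here the nonnegativity of probabilities plays that role.

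## 3 Aggregated Missing Structured Data

### 3.1 Modeling Groups of Records

There are $n$ groups of $N$ records each. We suppress the group index. Record $i$ has ground truth $M_i^*\in\{0,1\}$, an imputation $\hat\mu_i\in[0,1]$ from a fixed model, and an annotation indicator $A_i$. The researcher observes $(\hat\mu_i,A_i,A_iM_i^*)_{i\le N}$, so the unstructured data enter through the imputations. A record with $M_i^*=1$ is an *event*. The estimand is

$$\theta=E[f(S)],\qquad S=\sum_{i=1}^N M_i^*.$$

### 3.2 Assumptions

**Assumption 1** (Known annotation score). *Groups are iid. The $A_i$ are iid Bernoulli$(\pi)$ and independent of all other variables, with $\pi\in(0,1/2)$ fixed and known.*

Write $\omega=1/\pi-1$. We omit $\pi\ge1/2$ because labels alone then give the parametric rate.

**Assumption 2** (Log-type aggregation). *With $0^0=1$,*

$$f(k)=\int_{(0,1]}[1-(1-u)^k]\,\nu(du)$$

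*for a positive measure $\nu$ whose support contains $1$ and which satisfies $\nu([u,1])\le C\log(e/u)$.*

The extensive margin $\mathbb I\{k>0\}$ has $\nu$ equal to a point mass at $1$. For $k_0>0$, Frullani's integral shows that $\log(1+k/k_0)$ has $\nu(du)=(1-u)^{k_0-1}du/|\log(1-u)|$. The assumption implies $I_\nu:=\int\sqrt u\,\nu(du)<\infty$.

**Assumption 3** (Large groups). *As $n\to\infty$, $N/\log n\to\infty$ and $\log N=n^{o(1)}$.*

To describe accuracy, let $\mathcal F_i$ be generated by an arbitrary latent group effect and by $(M_l^*,\hat\mu_l)_{l\le i}$. Put $p_i=E[M_i^*\mid\mathcal F_{i-1}]$.

**Definition 1.** Fix $q\in(0,1)$ and $\kappa\ge0$.

- The *Brier class* $\mathcal B(q)$ contains the laws for which $E[(M_i^*-\hat\mu_i)^2\mid\mathcal F_{i-1}]\le qp_i$ for all $i$.
- The *recall class* $\mathcal R(q,\kappa)$ contains the laws with $\hat\mu_i\in\{0,1\}$ for which

$$P(M_i^*=1,\hat\mu_i=0\mid\mathcal F_{i-1})\le qp_i\ \text{ for all } i,\qquad \sum_iP(M_i^*=0,\hat\mu_i=1\mid\mathcal F_{i-1})\le\kappa .$$

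A record with $\hat\mu_i=1$ is *flagged*. Note that $\mathcal R(q,0)\subset\mathcal B(q)$.

In the leading example, records are iid given the group effect. Then $\mathcal R(q,\kappa)$ says that every group has recall at least $1-q$ and at most $\kappa$ expected false alarms. Error rates may vary across groups and be correlated with event rates. The definition also allows dependent errors within a group, as when a story is reprinted with changes.

The minimax risk over a class $\mathcal C$ is

$$R_n(\mathcal C)=\inf_{\hat\theta}\ \sup\{E_P(\hat\theta-\theta)^2: P\in\mathcal C,\ \mathrm{Var}_Pf(S)\le1\}.$$

## 4 Efficient and Robust Inference on Aggregates

### 4.1 The Critical Annotation Rate

Let $Z_i=\hat\mu_i+A_i(M_i^*-\hat\mu_i)/\pi$ be the MARS pseudo-outcome. Applying $f$ to $\sum_iZ_i$ is biased and may be undefined. We instead use

$$\hat F=\int\Big[1-\prod_{i=1}^N(1-uZ_i)\Big]\nu(du).$$

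**Proposition 1.** *Under Assumptions 1 and 2, $E[\hat F\mid M^*,\hat\mu]=f(S)$ under every law. At any law where the labels are independent given the imputations, with means $\hat\mu_i$, the efficient influence function for $\theta$ in the unrestricted model is $\hat F-\theta$.*

Identification alone is unsurprising, since a group is fully annotated with probability $\pi^N$. The issue is whether precision survives when $N$ is large.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\pi_c=q/(1+q)$.*

*(a) If $\pi\ge\pi_c$, then for every $N$ and every law in $\mathcal B(q)$,*

$$E(\hat F-f(S))^2\le\tfrac32I_\nu^2 .$$

*Hence $R_n(\mathcal B(q))\le(1+\tfrac32I_\nu^2)/n$.*

*(b) If $\pi<\pi_c$ and Assumption 3 holds, then $R_n(\mathcal B(q))\ge n^{-\alpha-o(1)}$, where $\alpha<1$ is given by (2) below.*

The condition $\pi\ge\pi_c$ is equivalent to $1+\omega q\le2$. With event rate $p$, the ratio of mean squared error to event rate is $(1-p)(1-R^2)$. For rare events the condition therefore says that (1) is at most two.

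### 4.2 The Rate below the Threshold

Define $s\in(0,1)$, $\rho\in(0,1)$ and $\alpha=\alpha(q,\pi)$ by

$$s+\frac1s=1+q+\frac{1-q}{q(1-\pi)},\qquad \rho^2=\frac{q-s}{1-qs},\qquad \alpha=\min\Big\{1,\frac{\log s}{\log\rho}\Big\}.\tag{2}$$

**Theorem 2.** *Under Assumptions 1–3, for fixed $q\in(0,1)$ and $\kappa\ge0$,*

$$R_n(\mathcal R(q,\kappa))=n^{-\alpha+o(1)},$$

*and $\alpha<1$ if and only if $\pi<\pi_c$. The lower bound also holds for every annotation rule, sequential or not, that labels at most $\pi N$ unflagged records in each group.*

| Exponent $\alpha$ | Recall 0.9 | 0.8 | 0.7 | 0.5 | No classifier |
|---|---|---|---|---|---|
| $\pi=0.1$ | 1 | 0.84 | 0.70 | 0.49 | 0.11 |
| $\pi=0.01$ | 0.66 | 0.51 | 0.41 | 0.26 | 0.01 |

**Remark 1** (Two limits). As $q\to1$, we have $(1-s)^2\sim(1-q)/\omega$ and $1-\rho^2\sim2(1-q)/(1-s)$. Thus $\alpha\to\pi/(1-\pi)$, the population recovery exponent. As $\pi\to0$ with $q$ fixed, $q-s\sim q\pi/(1+q)$, so

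$$\alpha\sim\frac{2\log(1/q)}{\log(1/\pi)}.$$

Without a classifier the exponent vanishes linearly in $\pi$. With any positive recall it vanishes only logarithmically.

### 4.3 Inference without Accuracy Assumptions

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $n\ge3$, and $\delta\in[1/n,1/2]$. The interval $\hat C$ constructed below does not depend on $q$ or $\kappa$, and it has two properties.*

*(a) $P(\theta\in\hat C)\ge1-\delta$ under every law with binary imputations.*

*(b) Under Assumption 3, $\sup_{P\in\mathcal R(q,\kappa)}E_P|\hat C|^2\le n^{-\alpha(q,\pi)+o(1)}$ for every fixed $q$ and $\kappa$.*

For fixed $\delta<1/2$, the proof of Theorem 2 shows that no interval has a better exponent, even if it must cover only on $\mathcal R(q,0)$.

The construction rests on two lemmas. For complex $x$, put

$$z(x)=\frac{x-1+\pi}{\pi},\qquad w(x)=\frac{s-qx}{1-sqx},\qquad \lambda=\frac{q\pi}{1-q(1-\pi)}.$$

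If $Y\sim\mathrm{Bin}(k,\pi)$, then $E[z(x)^Y]=x^k$. In particular $E[\lambda^{-Y}]=q^{-k}$. The map $w$ sends the disc $|x|\le1/q$ onto the unit disc, with $w(0)=s$.

**Lemma 1.** *We have $s<q$ and $\rho<1$. Moreover:*

1. *$|w(x)|\le\rho$ if and only if $|z(x)|\le\lambda^{-1/2}$;*
2. *$|w(x)|\le\rho^2$ implies $|z(x)|\le1$;*
3. *$s-\rho$ has the sign of $\omega q-1$.*

The next lemma brackets $\mathbb I\{k=0\}$ by functions that can be estimated from a subsample of $k$ events.

**Lemma 2.** *Suppose $\omega q>1$. For an integer $\beta\ge1$, set*

$$l=\Big\lfloor\frac{(\beta-1)s}{1-s}\Big\rfloor,\quad m=\beta-1+2l,\quad b=\binom{\beta+l-1}{l}s^l(1-s)^\beta,\quad \Gamma=(m+1)(1+1/b).$$

*There is an explicit function $g$ for which $h(k)=E[g(\mathrm{Bin}(k,\pi))]$ satisfies $h(0)=1$ and $(-1)^{\beta-1}h(k)\ge0$ for $k\ge1$, and*

$$\sum_{k\ge1}q^k|h(k)|\le\Gamma s^m,\qquad |g(y)|\le\Gamma\Big(\frac s\rho\Big)^m\lambda^{-y/2},\qquad |g(y)|\le\Gamma\Big(\frac s{\rho^2}\Big)^m.\tag{3}$$

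*As $\beta\to\infty$, $\Gamma=O(m^{3/2})$, uniformly for $s$ in compact subsets of $(0,1)$.*

The three bounds in (3) control bias, standard deviation, and range. In an empirical Bernstein interval they contribute $s^m$, $(s/\rho)^m/\sqrt n$ and $(s/\rho^2)^m/n$. All three coincide when $\rho^{2m}=1/n$. This is why guarding against arbitrary classifiers costs nothing in the exponent.

The interval is built in four steps.

1. **Reduce to an extensive margin.** Let $u_0=(nN)^{-2}$ and $\bar\nu=\nu([u_0,1])$. For each group, draw $u$ from $\nu/\bar\nu$ on $[u_0,1]$ and keep each record independently with probability $u$. Let $\psi$ be the probability that no kept record is an event. The remaining steps use kept records only.

2. **Summarize each group.** Let $a$ be the number of flagged records, and let $Y$ count the annotated, unflagged events. Set $\bar a=\lceil\log n/\sqrt{\log\log n}\rceil$. Let $B$ be the product of $A_i(1-M_i^*)/\pi$ over the first $\min(a,\bar a)$ flagged records.

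3. **Form one-sided statistics.** Let $G=\lceil\log n\rceil$. For each multiple $q'$ of $1/G$ in $(1/\omega,1)$, apply Lemma 2 at $q'$. Use the smallest odd and the smallest even $\beta$ for which $\rho^{2m}\le1/n$, and call the resulting functions $g^+$ and $g^-$. Define
$$X^-=\mathbb I\{a\le\bar a\}Bg^-(Y),\qquad X^+=\mathbb I\{a\le\bar a\}Bg^+(Y)+\mathbb I\{a>\bar a\}B .$$

4. **Intersect.** For each $q'$, compute a lower confidence bound for $EX^-$ and an upper bound for $EX^+$ from inequality (4) in the Appendix. Give each bound error probability $\delta/(2G)$. Intersect all the resulting intervals with $[0,1]$ to obtain $[\psi_L,\psi_U]$, using $\{0\}$ if the intersection is empty. Report
$$\hat C=[\bar\nu(1-\psi_U),\ \bar\nu(1-\psi_L)+I_\nu/n].$$

## 5 Implications for Annotation Design

**Checking flagged records.** If every flagged record is annotated, false alarms can be removed by hand. Theorems 2 and 3 then hold with no bound on false alarms, and the exponent is unchanged. It is set by the annotation rate among the records the classifier rejects. These are the records that keyword-filtered audits leave out.

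**Concentrating the budget.** Suppose the law is in $\mathcal B(q)$ and the budget allows only an average rate $\pi<\pi_c$. Annotate a fraction $\pi/\pi_c$ of the groups at rate $\pi_c$ and average $\hat F$ over them. By Theorem 1(a), the mean squared error is $O(\pi_c/(n\pi))$. The same labels spread evenly cannot achieve order $1/n$. Thus $\pi_c$ is the depth to which some groups must be read, and no group needs to be read in full.

## 6 Conclusion

For log counts and extensive margins, a better classifier improves the rate of convergence, and there is an exact accuracy at which the parametric rate is reached. Coverage can still rest on the annotation design alone.

Two limitations remain. Below the threshold, the exponent is determined for the recall class, while for real-valued imputers I give only a lower bound on the risk. Also, the $n^{o(1)}$ factors are not optimized and may be large at practical sample sizes.

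## References

Angelopoulos, A., S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic (2023): "Prediction-powered inference," *Science*.

Berrett, T. (2024): "Efficient estimation with incomplete data via generalised ANOVA decompositions," preprint.

Cai, T., M. Low, and Y. Xia (2013): "Adaptive confidence intervals for regression functions under shape constraints," *Annals of Statistics*.

Carlson, J. and M. Dell (2025): "A unifying framework for robust and efficient inference with unstructured data," version of March 20; see arXiv:2505.00282.

De, A., R. O'Donnell, and R. Servedio (2020): "Sharp bounds for population recovery," *Theory of Computing*.

Dell, M. and A. Rambachan (2026): "The measurement revolution? Credible measurement and inference in the age of AI," arXiv:2608.23524.

Egami, N., M. Hinck, B. Stewart, and H. Wei (2023): "Using imperfect surrogates for downstream inference," *NeurIPS*.

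Good, I. and G. Toulmin (1956): "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*.

Goodman, L. (1949): "On the estimation of the number of classes in a population," *Annals of Mathematical Statistics*.

Kahn, J., N. Linial, and A. Samorodnitsky (1996): "Inclusion-exclusion: exact and approximate," *Combinatorica*.

Koekoek, R., P. Lesky, and R. Swarttouw (2010): *Hypergeometric Orthogonal Polynomials and Their q-Analogues*, Springer.

Low, M. (1997): "On nonparametric confidence intervals," *Annals of Statistics*.

Ma, V. and E. Candès (2026): "Optimized labeling resource allocation for prediction-assisted inference via OPAL," arXiv:2606.03211.

Maurer, A. and M. Pontil (2009): "Empirical Bernstein bounds and sample variance penalization," *COLT*.

Moitra, A. and M. Saks (2013): "A polynomial time algorithm for lossy population recovery," *FOCS*.

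Polyanskiy, Y., A. Suresh, and Y. Wu (2017): "Sample complexity of population recovery," *COLT*.

Robins, J., A. Rotnitzky, and L. Zhao (1994): "Estimation of regression coefficients when some regressors are not always observed," *JASA*.

Zrnic, T. and E. Candès (2024): "Active statistical inference," *ICML*.

## 7 Appendix: Proofs

### 7.1 Proposition 1

Given $(M^*,\hat\mu)$, the $Z_i$ are independent with means $M_i^*$. Hence $\prod_i(1-uZ_i)$ has conditional mean $(1-u)^S$. For fixed $N$ the integrand defining $\hat F$ is $O(u)$, so Fubini's theorem gives the first claim.

Since $\hat F$ is bounded and unbiased under every law, $\hat F-\theta$ is an influence function. Expanding the product gives

$$\hat F=\sum_{T\subseteq[N]}c_T(\hat\mu)\prod_{i\in T}A_i(M_i^*-\hat\mu_i)$$

for bounded functions $c_T$. At the stated law, this is the conditional expectation of $\sum_Tc_T(\hat\mu)\prod_{i\in T}(M_i^*-\hat\mu_i)$ given the observed data. So $\hat F-\theta$ is the conditional expectation of a bounded, mean-zero function of the full data. It is therefore an observed-data score, and an influence function that is a score is efficient. □

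### 7.2 Theorem 1

Fix $u\in(0,1]$. Let $r_i=M_i^*-\hat\mu_i$ and

$$W_i=\prod_{l\le i}\big[(1-uM_l^*)^2+\omega u^2r_l^2\big],\qquad W_0=1.$$

Given $(M^*,\hat\mu)$, the variance of $\prod_i(1-uZ_i)$ is $W_N-(1-u)^{2S}$. Let $v(u)$ be the expectation of this variance. Since $\omega q\le1$,

$$E[W_i\mid\mathcal F_{i-1}]\le W_{i-1}[1-2u(1-u)p_i].$$

Summing over $i$ gives $EW_N+2u(1-u)\sum_iE[p_iW_{i-1}]\le1$. In particular $v(u)\le1$.

Telescoping, and using $(1-uM_l^*)^2\le1$, gives $W_N-(1-u)^{2S}\le\sum_i\omega u^2r_i^2W_{i-1}$. So for $u<1$,

$$v(u)\le u^2\sum_iE[p_iW_{i-1}]\le\frac{u}{2(1-u)}.$$

The two bounds together give $v(u)\le3u/2$. By Minkowski's integral inequality, $\|\hat F-f(S)\|_2\le\int\sqrt{v(u)}\,\nu(du)\le\sqrt{3/2}\,I_\nu$. Averaging $\hat F$ over groups proves (a).

Part (b) follows from Theorem 2, because $\mathcal R(q,0)\subset\mathcal B(q)$. □

### 7.3 Lemma 1

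Work in the coordinate $v=qx$. Put $c=q(1-\pi)$ and $r^2=(q-c)(1-c)$. Then $z=(v-c)/(q-c)$ and $\lambda=(q-c)/(1-c)$. So $|z|\le\lambda^{-1/2}$ is the disc $|v-c|\le r$.

By (2),

$$(s-c)(1/s-c)=q-c(1+q)+c^2=r^2 .$$

Since $1/s-c>1-c$, this gives $c<s<q$. Also $\rho<1$, because $1-qs-(q-s)=(1-q)(1+s)>0$.

The display says that $s$ and $1/s$ are symmetric with respect to the circle $|v-c|=r$, with $s$ inside. Möbius maps preserve symmetry, and $w$ sends these points to $0$ and $\infty$. Hence $w$ maps the disc onto a disc centered at $0$. The points $v=q$ and $v=1$ are also symmetric, and their images are $-\rho^2$ and $-1$. The image disc therefore has radius $\rho$, proving part 1.

By part 1, $\sqrt\lambda z$ is an automorphism of the unit disc in the variable $\zeta=-w/\rho$. It is real and increasing on $(-1,1)$. It is positive at $\zeta=0$, since $s>c$. So it equals $(\zeta+\gamma)/(1+\gamma\zeta)$ for some $\gamma\in(0,1)$. Its maximum modulus on $|\zeta|\le\rho$ is attained at $\zeta=\rho$, where $v=q$ and $z=1$. This proves part 2.

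Finally, $w(0)=s$, so $s-\rho$ has the sign of $c^2-r^2=q\pi(\omega q-1)$. □

### 7.4 Lemma 2

Let $\mathsf M_l(j)={}_2F_1(-l,-j;\beta;1-1/s)$ be the Meixner polynomial of degree $l$. We use its norm (Koekoek et al., 2010, Section 9.10):

$$\sum_{j\ge0}\binom{\beta+j-1}{j}s^j\,\mathsf M_l(j)^2=\Big[\binom{\beta+l-1}{l}s^l(1-s)^\beta\Big]^{-1}=\frac1b .$$

The binomial theorem gives $\mathsf M_l(-\beta)=s^{-l}$. Define

$$Q(k)=s^{2l}\,\mathsf M_l(k-\beta)^2\prod_{j=1}^{\beta-1}(1-k/j).$$

This polynomial has degree $m$ and $Q(0)=1$. It vanishes at $1,\dots,\beta-1$. At $k=\beta+j$ the product equals $(-1)^{\beta-1}\binom{\beta+j-1}{j}$. Hence $(-1)^{\beta-1}Q(k)\ge0$ for $k\ge1$, and $\sum_{k\ge1}s^k|Q(k)|=s^{m+1}/b$.

Let $x_*=s/q$, the zero of $w$. For $D$ analytic near $x_*$, set $\mathcal LD=[Q(x\,d/dx)D](x_*)$. Define

$$g(y)=\mathcal L(z^y).$$

By linearity, $h(k)=\mathcal L(x^k)=x_*^kQ(k)$. This gives the sign claims and the first bound in (3).

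Since $|w|\le1$ on $|qx|\le1$, we can write $w^j=\sum_kc_{jk}(qx)^k$ with $|c_{jk}|\le1$ and $c_{j0}=s^j$. Applying $\mathcal L$ term by term gives, for $j\le m$,

$$|\mathcal L(w^j)|\le s^j+s^{m+1}/b\le(1+1/b)s^j .$$

For $j>m$ we have $\mathcal L(w^j)=0$, because $\mathcal L$ involves at most $m$ derivatives at $x_*$.

Now expand $z^y$ in powers of $w$. For $0<t\le s$, Cauchy's estimate on $|w|=t$ gives

$$|g(y)|\le(1+1/b)\sum_{j\le m}(s/t)^j\max_{|w|=t}|z|^y\le\Gamma(s/t)^m\max_{|w|=t}|z|^y .$$

Taking $t=\rho$ and $t=\rho^2$ and applying Lemma 1 gives the other two bounds.

Finally, $b$ is the modal probability of a negative binomial law with variance $\beta s/(1-s)^2$. Chebyshev's inequality gives $1/b=O(\sqrt\beta)$. □

### 7.5 Theorem 3

We use Theorem 4 of Maurer and Pontil (2009). Take $n$ iid copies of a variable $X$ lying in an interval of length $R$, with sample mean $\bar X$ and unbiased sample variance $\hat V$. With probability at least $1-\epsilon$,

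$$EX\le\bar X+\sqrt{\frac{2\hat V\log(2/\epsilon)}{n}}+\frac{7R\log(2/\epsilon)}{3(n-1)}.\tag{4}$$

For $X^+$ and $-X^-$, the last bound in (3) lets us take $R=2\pi^{-\bar a}\Gamma(s/\rho^2)^m$.

*Coverage.* We have $\bar\nu(1-\psi)=\int_{[u_0,1]}E[1-(1-u)^S]\,\nu(du)$. Therefore

$$0\le\theta-\bar\nu(1-\psi)\le N\int_{(0,u_0)}u\,\nu(du)\le N\sqrt{u_0}\,I_\nu=I_\nu/n .$$

Among kept records, let $H$ count flagged events and $K$ count unflagged events. Condition on everything except annotation. Then $Y\sim\mathrm{Bin}(K,\pi)$ is independent of $B$.

If $a\le\bar a$, the conditional mean of $X^\pm$ is $\mathbb I\{H=0\}h^\pm(K)$. If $a>\bar a$, then $X^-=0$, and the conditional mean of $X^+$ is the indicator that the first $\bar a$ flagged records are all false alarms. In both cases the two conditional means bracket $\mathbb I\{H=K=0\}$.

So $EX^-\le\psi\le EX^+$ under every law. A union bound proves (a).

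*Length.* Let $q'$ be the smallest grid point exceeding $\max(q,1/\omega)$, which exists for large $n$. Use its values of $s,\rho,\lambda$. These converge to limits in $(0,1)$. Also $\log s/\log\rho\to\alpha(q,\pi)$, by continuity and part 3 of Lemma 1.

Raising $\beta$ by two raises $m$ by a bounded amount. Both degrees used at $q'$ therefore satisfy

$$\rho^{2m}\asymp1/n,\qquad s^{2m}=n^{-\alpha+o(1)}.$$

Assign each kept record the factor $0$ if it is a flagged event, $1/q'$ if it is an unflagged event, and $1$ otherwise. Under $\mathcal R(q,\kappa)$, each factor has conditional mean at most $1-p_i+qp_i/q'\le1$. Hence

$$E[\mathbb I\{H=0\}\lambda^{-Y}]=E[\mathbb I\{H=0\}q'^{-K}]\le1.\tag{5}$$

In particular, $P(H=0,K=k)\le q'^k$.

Let $\Phi$ count false alarms. The usual exponential supermartingale gives $E[t^\Phi]\le e^{(t-1)\kappa}$ for $t\ge1$. Taking $t=\bar a$ yields $P(\Phi\ge\bar a)\le(e^\kappa/\bar a)^{\bar a}=o(1/n)$.

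The factors $\Gamma$, $\pi^{-\bar a}$, $\bar\nu$ and $\log(4G/\delta)$ are all $n^{o(1)}$. So (3) and (5) give, uniformly over the class,

$$EX^+-EX^-\le n^{-\alpha/2+o(1)},\qquad \frac{E(X^\pm)^2}{n}\le\frac{\pi^{-\bar a}[\Gamma^2(s/\rho)^{2m}+1]}{n}\le n^{-\alpha+o(1)},$$

and $R/n\le n^{-\alpha/2+o(1)}$.

The length $\psi_U-\psi_L$ is at most $|\bar X^+-\bar X^-|$ plus the two margins in (4). Squaring and taking expectations proves (b). □

### 7.6 Theorem 2

The claim that $\alpha<1$ exactly when $\pi<\pi_c$ is part 3 of Lemma 1.

For the upper bound, use the midpoint of $\hat C$ with $\delta=1/n$. Its risk is at most $E|\hat C|^2+(\bar\nu+I_\nu/n)^2/n\le n^{-\alpha+o(1)}$.

For the lower bound we use Le Cam's two-point method. It suffices to find two admissible laws in $\mathcal R(q,0)$ whose observed samples have vanishing total variation distance and whose estimands are suitably far apart.

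If $\alpha=1$, take a perfect classifier and let only the first record be a possible event. Give it probability $p$ under one law and $p+n^{-1/2}/\log n$ under the other, for a small fixed $p$.

Now suppose $\alpha<1$. Rename the parameters in the theorem $(q_0,\pi_0)$. Fix nearby values $q<q_0$ and $\pi\in(\pi_0,1/2)$ that still satisfy $\pi<q/(1+q)$. Below, $s,\rho,\lambda,w,z$ refer to $(q,\pi)$, so $\rho<s$.

Fix $\epsilon>0$, and choose an even $m\sim(1+\epsilon)\log n/\log(\rho^{-2})$. Put $L=\min(N,\lceil\log^2n\rceil)$. Then $L/m\to\infty$ and $L=e^{o(m)}$.

**Step 1: two laws.** Under $P_0$, a group is *live* with probability $\tau=1/(1+2f(L)^2)$. Since $f(L)\le Lf(1)$, we have $\tau=e^{-o(m)}$.

A live group has $L$ *active* records at uniformly random positions and draws $p\sim\mathrm{Unif}[0,1]$. Its active records are independently events with probability $p$. Each event is independently missed by the classifier with probability $q$. There are no other events and no false alarms. The latent effect consists of live status, the active positions, and $p$.

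In a live group, $S$ is uniform on $\{0,\dots,L\}$. So the event $E_k=\{\text{live, no flags, }S=k\}$ has probability $\tau q^k/(L+1)$.

Write $w^m=\sum_kc_k(qx)^k$, where $|c_k|\le1$. Since $w$ is analytic on $|qx|\le s^{-1/2}$, also $|c_k|\le C^ms^{k/2}$ for a constant $C$. Hence there is $\bar k=O(m)$ for which $T(x)=\sum_{k<\bar k}c_k(qx)^k$ satisfies

$$|T(x)-w(x)^m|\le\rho^m\qquad\text{for }|x|\le1/q.\tag{6}$$

Let $D(x)=(1-x)T(x)=\sum_{k\le\bar k}d_kx^k$. Then $\sum_kd_k=0$ and $|d_k|\le2q^{k-1}$.

Define $P_1$ by multiplying $P_0$ on $E_k$ by $1+\eta d_kq^{-k}$, for a small constant $\eta>0$. This is a probability law, and its density with respect to $P_0$ lies within $1\pm2\eta/q$. Under $P_1$, the conditional probability of a miss, given the past and $M_i^*=1$, is at most

$$q\,\frac{1+2\eta/q}{1-2\eta/q}\le q_0$$

when $\eta$ is small. Both laws thus lie in $\mathcal R(q_0,0)$. Both also satisfy $Ef(S)^2\le2\tau f(L)^2\le1$.

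**Step 2: separation.** By Assumption 2 and $D(1)=0$,

$$\theta(P_0)-\theta(P_1)=\frac{\eta\tau}{L+1}\int uT(1-u)\,\nu(du).$$

Because $m$ is even, $w^m\ge0$ on $[0,1]$. Since $w(0)=s$ and $1$ is in the support of $\nu$, we get $\int u\,w(1-u)^m\nu(du)\ge s^me^{-o(m)}$. By (6), replacing $w^m$ with $T$ changes this integral by at most $f(1)\rho^m$. As $\rho<s$,

$$\theta(P_0)-\theta(P_1)\ge s^me^{-o(m)}.\tag{7}$$

**Step 3: a more informative experiment.** Reveal whether each group is live, and reveal flagged groups completely. In a live group with no flags, reveal the labels of the first $J=\lfloor\pi L\rfloor$ active records. We claim that this experiment simulates each annotation rule in the theorem, up to an event of probability $o(1)$.

In a live group with no flags, the records are exchangeable under both laws. The values revealed by any sequential rule therefore have the same law as if it read the records in order.

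Each rule reads at most $N_1=\lceil(\pi_0+\pi)N/2\rceil$ records of such a group. For Bernoulli annotation this fails with probability $e^{-\Omega(N)}$. By Hoeffding's inequality for sampling without replacement, the first $N_1$ records include more than $J$ active ones with probability $e^{-\Omega(L)}$. The active positions are independent of the active labels, so they can be simulated. A union bound over groups proves the claim, since $L/\log n\to\infty$.

The number of events among the $J$ revealed labels is sufficient. Given $S=k$, its law is

$$\mathrm{Hyp}_k(y)=\binom ky\binom{L-k}{J-y}\Big/\binom LJ.$$

So the $\chi^2$ divergence for one group is

$$\chi^2=\frac{\eta^2\tau}{L+1}\sum_{y\le\bar k}\frac{e_y^2}{b_y},\qquad e_y=\sum_{k\le\bar k}d_k\mathrm{Hyp}_k(y),\quad b_y=\sum_{k\le L}q^k\mathrm{Hyp}_k(y).$$

**Step 4: the denominator.** For $k=O(m)$, writing $\mathrm{Hyp}_k$ with falling factorials gives

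$$\mathrm{Hyp}_k(y)=\binom ky\pi^y(1-\pi)^{k-y}e^{O(k^2/L)},$$

and $k^2/L=o(m)$. With $c=q(1-\pi)$,

$$\sum_{k\ge y}q^k\binom ky\pi^y(1-\pi)^{k-y}=\frac{\lambda^y}{1-c}.$$

The normalized summands form a distribution in $k$ with mean $(y+1)/(1-c)-1$. By Markov's inequality, at least half of the sum comes from $k\le2(\bar k+1)/(1-c)=O(m)$. Hence $b_y\ge\lambda^ye^{-o(m)}$, uniformly in $y\le\bar k$.

**Step 5: the numerator.** Fix a complex $\zeta$ with $|\zeta|=\lambda^{-1/2}$. For $|t|=1$, put $x_t=1-\pi+\pi t\zeta$ and $\phi_t=1-\pi+\pi t$. Consider the polynomial in $t$

$$\Psi(t)=\sum_kd_kx_t^k\phi_t^{L-k}=\phi_t^LD(x_t/\phi_t).$$

Its coefficient of $t^J$ is $\binom LJ\pi^J(1-\pi)^{L-J}\sum_ye_y\zeta^y$.

By part 1 of Lemma 1, $|w(x_t)|\le\rho$, and so $|x_t|\le1/q$. Fix $\rho'\in(\rho,1)$. There is an arc around $t=1$, independent of $\zeta$ and $m$, on which $|w(x_t/\phi_t)|\le\rho'$. On this arc, (6) and $|\phi_t|\le1$ give

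$$|\Psi(t)|\le2(1+1/q)\rho'^m .$$

Off the arc, $|\phi_t|\le e^{-\gamma}$ for some $\gamma>0$. There

$$|\Psi(t)|\le(2/q)(\bar k+1)e^{-\gamma(L-\bar k)}\le\rho^m$$

for large $n$, because $L/m\to\infty$.

The binomial probability in the coefficient is of order $L^{-1/2}$, and $\rho'$ was arbitrary. Thus $|\sum_ye_y\zeta^y|\le\rho^me^{o(m)}$, uniformly on $|\zeta|=\lambda^{-1/2}$. Cauchy's estimate gives $|e_y|\le\lambda^{y/2}\rho^me^{o(m)}$.

**Step 6: conclusion.** Steps 4 and 5 give $\chi^2\le\rho^{2m}e^{o(m)}=n^{-1-\epsilon+o(1)}$. The total variation distance between the two samples of $n$ groups therefore tends to zero. By (7), every estimator has risk at least

$$s^{2m}e^{-o(m)}=n^{-(1+\epsilon)\alpha(q,\pi)-o(1)}$$

under one of the two laws. Likewise, an interval with coverage $1-\delta$ under both laws contains both estimands with probability at least $1-2\delta-o(1)$.

Letting $\epsilon\to0$ and $(q,\pi)\to(q_0,\pi_0)$, and using the continuity of $\alpha$, completes the proof. □
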